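\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\eps}{\epsilon}

\title{Additive Approximation Schemes for Budget Constrained Upgradeable Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spanning trees in a network whose edges can be upgraded at a price, subject to a budget $B$. The known approximation schemes that respect the budget may lose an $\eps$ fraction of the \emph{whole tree}. We reduce the loss to an $\eps$ fraction of \emph{one edge}. Our algorithms are deterministic, never exceed $B$, and run in polynomial time for each fixed $\eps>0$. The degree of the polynomial is $O(\eps^{-14})$.
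\begin{enumerate}
\item {\em Improvable Spanning Tree}
\par Let $\Gamma$ be the largest improvement of the best spanning tree that a single affordable upgrade can bring. In a general graph with explicitly listed upgrade stages, we find a tree whose length is within $\eps\Gamma$ of the optimum. This holds for maximization and for minimization, and it strengthens the randomized $(1-\eps)$-approximation of Saharoy and Sen.
\item {\em Two Cost Spanning Tree}
\par If every edge has a length and a cost, and the lengths lie in an interval of width $\Delta$, we find a tree of cost at most $B$ whose length is within $\eps\Delta$ of the optimum. To our knowledge the best earlier additive bound in polynomial time was $\Delta$. The result also holds for the bases of a matroid given by a matrix over $\mathbb Q$ or a fixed finite field.
\end{enumerate}
\end{abstract}

\section{Introduction}
In a network upgrade problem every link has a present value and some better values that can be bought. A budget limits the purchases, and the aim is to make some structure in the network as good as possible. When this structure is a spanning tree we obtain the \emph{Improvable Maximum Spanning Tree} problem, $IMST$, and its minimization counterpart. These contain the knapsack problem and are NP-hard \cite{DKMNR,SS}.

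Saharoy and Sen \cite{SS} state a randomized algorithm for $IMST$ that, with high probability, stays within the budget and returns a tree of length at least $(1-\eps)\OPT$. Faster deterministic schemes with such a guarantee are known as well. A relative error, however, grows with the network. Suppose that the graph has $n$ vertices and all lengths, improved or not, lie in $[1,2]$. Then the permitted loss is at least $\eps(n-1)$, while one upgrade is worth at most $1$. Lagrangian relaxation does better on such an instance, since it loses at most the worth of one edge. We show that this loss can be reduced to any fixed fraction of one edge. In the example, the resulting relative error is at most $\eps/(n-1)$.

{\bf Remark} Theorem 4 of \cite{SS} also asserts a running time polynomial in $1/\eps$. That algorithm begins by running the scheme of Ravi and Goemans \cite{RG}, which takes time $n^{O(1/\eps)}$. We therefore read the theorem as the abstract of \cite{SS} states it, for fixed $\eps$. Our proofs do not use it.

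\subsection{Other Related Work}
Drangmeister et al.\ \cite{DKMNR} studied $0/1$, integral and rational upgrades, and gave a $(1+\frac1\gamma,1+\gamma)$ bi-criteria approximation for general graphs. By writing each upgrade as a parallel edge, $IMST$ becomes a constrained, or \emph{two cost}, spanning tree problem. For that problem, Ravi and Goemans \cite{RG} obtained an additive error of one edge by Lagrangian relaxation, and derived a PTAS. Hassin and Levin \cite{HL} achieved relative error $\eps$, with no violation of the budget, in time $(1/\eps)^{O(1/\eps)}n^4$. Doron-Arad, Shachnai and Shmerler \cite{DSS} recently obtained the same kind of bound for maximization and minimization over every matroid. To guarantee a small constant additive error in the example above, these schemes need $\eps=O(1/n)$, and their time bounds become $n^{O(n)}$.

Hong, Chung and Park \cite{HCP} gave a fully polynomial scheme that may violate the budget. An FPTAS without violation is impossible for matroids given by an oracle \cite{DKSlow}, and the graphic case is posed as open in \cite{DKSmatch}. Fixed-parameter algorithms are known for bases of exact weight when the weights are small integers \cite{ERW}, and for cheapest bases with a prescribed label in a small group \cite{LOX}. Rounding the lengths to small integers does not give our result, because the rounding errors of the $n-1$ tree edges add up. Schemes whose error is $\eps$ times the largest item were studied for load balancing by Buchem et al.\ \cite{BRVW}.

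\subsection{Our Contributions}
For $IMST$ with $m$ explicitly listed edge options and input size $L$, we find deterministically a tree $T$ with
\[
c(T)\le B\qquad\text{and}\qquad l(T)\ge \OPT-\eps\Gamma
\]
in time $m^{O(\eps^{-14})}L^{O(1)}$ (Theorem \ref{thm:imst}). Here $\Gamma$ is the largest gain from one affordable upgrade. In particular, the tree realizes a $(1-\eps)$ fraction of the best possible \emph{improvement}, which implies the guarantee of \cite{SS}. The minimization version is symmetric. We also treat integral and rational upgrades with any nondecreasing, polynomial time computable cost functions, with $\Gamma$ replaced by a given upper bound on it (Corollary \ref{cor:cont}). The rational model was left open in \cite{SS}.

These results come from an additive scheme for the two cost problem on linear matroids (Theorem \ref{thm:core}). The progress is in the guarantee. If only a fixed relative error is wanted, the schemes of \cite{HL,DSS} are faster, and we do not obtain an FPTAS.

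The main new step is a dichotomy. We look at the cheap exchanges available at the Lagrangian solution. Either a few of them can be combined to reach almost the Lagrangian bound, or their effects on the length are rigid, which means nearly one-sided or nearly periodic. In the second case the elements can be cut into a sequence of cells, each using few length ranges, such that the optimum almost spans every prefix of the sequence. A dynamic program then walks along the cells.

Several tools are borrowed. Fixing the number of edges in each length class by matroid intersection is due to \cite{HL}. Exchanges between two weight classes are used in \cite{ERW}. Fourier analysis is a familiar way to explain gaps among subset sums, as in \cite{AF}. The dynamic program uses representative families \cite{Lov,Marx,FLPS}.

\subsection{Organization of the paper}
Section \ref{sec:core} treats the two cost problem. After the relaxation in Section \ref{sec:lag}, we handle sets with few length classes in Section \ref{sec:few} and arbitrary lengths in Section \ref{sec:arb}. The algorithm is in Section \ref{sec:dp}. Section \ref{sec:imst} applies it to $IMST$, and Section \ref{sec:ext} to continuous upgrades.

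\section{Additive approximation for the Two Cost problem}
\label{sec:core}
Spanning trees are the bases of the matroid of the incidence matrix over $GF(2)$, so we work with matroids.

\begin{definition}{Two Cost Base Problem:}
We are given a matroid $M$ on a set $E$ of $m\ge2$ elements, represented by a matrix over $\mathbb Q$ or a fixed finite field. Each element has a rational length $l(e)$ and a nonnegative integer cost $c(e)$. Given an integer $B$, find a base $T$ with $c(T)\le B$ that maximizes $l(T)$.
\end{definition}

We assume that some base has cost at most $B$, and fix an optimal base $T^*$, of length $\OPT$. Lengths may be negative, so minimization is included. We identify sets with their incidence vectors and extend functions on $E$ linearly. We write $P(M)$ for the base polytope, $\rk$ for the rank, and $\|z\|$ for the distance from $z$ to the nearest integer. We also put $\osc_C f=\max_C f-\min_C f$.

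We use three known results.

\begin{theorem}[\cite{Greene}]\label{thm:greene}
For bases $T,U$ and $X\subseteq T\setminus U$ there is $Y\subseteq U\setminus T$ such that $(T\setminus X)\cup Y$ and $(U\setminus Y)\cup X$ are both bases.
\end{theorem}

\begin{theorem}[\cite{Edmonds}]\label{thm:edmonds}
If a point of a matroid base polytope has an integer sum on every part of a partition of the ground set, then it is a convex combination of bases with the same sums.
\end{theorem}

\begin{theorem}[Erd\H os--Tur\'an; {\cite[Corollary 1.1]{Mont}}]\label{thm:et}
Let $z$ be uniformly distributed on a finite multiset in $\mathbb R/\mathbb Z$. For every arc $J$ and every integer $h\ge1$,
\[
\big|\Pr[z\in J]-|J|\big|\le \frac1{h+1}+3\sum_{\nu=1}^h\frac1\nu\big|\mathbb E\,e^{2\pi i\nu z}\big| .
\]
\end{theorem}

The \emph{deficiency} of a base $T$ on $A\subseteq E$ is $\df_T(A)=\rk(A)-|T\cap A|$. It is nonnegative and submodular, so
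\begin{equation}\label{eq:sub}
\max\{\df_T(A\cup A'),\ \df_T(A\cap A')\}\le \df_T(A)+\df_T(A').
\end{equation}
For $f:E\to\mathbb R$, the sets $\{f>y\}$ are the \emph{level sets} of $f$. A greedy base has deficiency zero on all of them, which gives
\begin{equation}\label{eq:int}
\max_{U\text{ base}}f(U)-f(T)=\int_{-\infty}^{\infty}\df_T(\{f>y\})\,dy .
\end{equation}

\subsection{Lagrangian relaxation}
\label{sec:lag}
The following lemma is essentially from \cite{RG}.

\begin{lemma}\label{lem:lag}
In polynomial time one can find either an optimal base, or a number $\lambda>0$ and two bases $F$ and $F'=F-e+f$ that maximize $v=l-\lambda c$ and satisfy $c(F)\le B<c(F')$. In the second case put $\Lambda=v(F)+\lambda B$ and $\rho(x)=v(F)-v(x)$. Then every $x\in P(M)$ has $\rho(x)\ge0$, and
\begin{gather}
c(x)\le B\iff l(x)+\rho(x)\le\Lambda, \label{eq:feas}\\
l(F)\le\OPT\le\Lambda<l(F'),\qquad \rho(T^*)<l(f)-l(e). \label{eq:gap}
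\end{gather}
\end{lemma}
\begin{proof}
Take the least $\lambda\ge0$ for which some maximizer of $l-\lambda c$ is within the budget. It is zero or one of the $O(m^2)$ values at which two elements change order, so the greedy algorithm finds it. If $\lambda=0$, that maximizer is optimal.

Otherwise a maximizer for a slightly smaller multiplier is also a maximizer for $\lambda$, and it exceeds the budget. The maximizers are the bases of a matroid. Walking by single exchanges from the cheapest of them to the most expensive one yields $F$ and $F'$.

Equation \eqref{eq:feas} restates $\lambda c(x)=l(x)+\rho(x)-v(F)$. Applying it to $F$, $F'$ and $T^*$ gives \eqref{eq:gap}.
\end{proof}

We call $\rho$ the \emph{regret}. Fix a rational $\eps\in(0,1]$ and set
\begin{gather*}
h=\lceil 8/\eps\rceil,\qquad q=2h^2+2,\qquad k=2q,\qquad d=(k+1)h,\\
t=\frac{\eps}{36q^2},\qquad D_0=\lceil 18d^3/t\rceil,\qquad D=3D_0=O(\eps^{-14}).
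\end{gather*}
For the rest of Section \ref{sec:core} we prepare the instance in three steps.
\begin{enumerate}
\item Let $\Delta=\osc_E l$. If $\Delta=0$, a cheapest base is optimal. Otherwise shift and scale the lengths into $[0,1]$, and round them down to multiples of $1/\Omega$, where $\Omega=\lceil m/\eps\rceil$. The rounding shortens any base by at most $\eps$.
\item Number the elements $1,\dots,m$ and put $Z=(k+2)!\,\Omega^{k+1}+1$. Add $Z^{-e}$ to $c(e)$, and add $1/2$ to $B$. The feasible bases do not change. Now $\sum_e\gamma_ec(e)\neq0$ for every nonzero integer vector $\gamma$ with all $|\gamma_e|<Z$, because $0<|\sum_e\gamma_eZ^{-e}|<1$.
\item Apply Lemma \ref{lem:lag}, and stop if it returns an optimal base. Otherwise multiply $c$ and $B$ by $\lambda$, so that $v=l-c$.
\end{enumerate}
From here on, $\OPT$ and $T^*$ refer to the prepared instance. By \eqref{eq:gap}, we have $\Lambda-l(F)<1$ and $\rho(T^*)<1$.

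Divide $[0,1]$ into the intervals $[\frac{i-1}d,\frac id)$, with the last one closed. The elements whose lengths lie in one interval form a \emph{class}.

\subsection{Few length classes}
\label{sec:few}
Let $C\subseteq E$ meet at most $k$ classes. A \emph{price} on $C$ is a function $c(e)-\alpha\, l(e)-\mu_{\mathrm{class}(e)}$, with real parameters $\alpha$ and $\mu_i$.

\begin{lemma}\label{lem:ties}
In any matroid on $C$, two bases $U,U'$ that minimize the same price satisfy $|U\setminus U'|\le k+1$.
\end{lemma}
\begin{proof}
Group the elements into blocks of equal price, of sizes $n_1,n_2,\dots$. Minimum bases have the same number of elements in each block, so $|U\setminus U'|\le\sum_i(n_i-1)$.

Suppose that this sum is at least $k+2$. Then there are $k+2$ pairs $(e_j,f_j)$ of equal price that form a forest on the vertex set $C$. The vectors
\[
\big(\Omega(l(e_j)-l(f_j)),\ \mathbf 1_{\mathrm{class}(e_j)}-\mathbf 1_{\mathrm{class}(f_j)}\big)\in\mathbb Z^{k+1}
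\]
are linearly dependent. By Cramer's rule there is a dependency with integer coefficients of absolute value at most $(k+1)!\,\Omega^{k+1}$. Since the prices in each pair are equal, the same combination of the numbers $c(e_j)-c(f_j)$ vanishes. This is an integer relation among the costs with coefficients smaller than $Z$ in absolute value. It is nontrivial because the pairs form a forest, which contradicts step 2.
\end{proof}

\begin{lemma}\label{lem:round}
Let $N$ be a matroid on $C$, and let $x\in P(N)$ have an integer sum on each class. Then $N$ has bases $U_1,U_2$, each minimizing a price, such that $c(U_1)\le c(x)$, $l(U_2)\ge l(x)$, and for $i=1,2$
\[
|l(U_i)-l(x)|\le\eps/8,\qquad v(U_i)\ge v(x)-(k+1)\osc_C v .
\]
\end{lemma}
\begin{proof}
Let $y$ minimize $c$ over the points of $P(N)$ that have the same class sums and the same length as $x$. Then $c(y)\le c(x)$ and $v(y)\ge v(x)$. By linear programming duality, $y$ minimizes some price over all of $P(N)$.

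By Theorem \ref{thm:edmonds}, $y$ is a convex combination of bases with the same class sums. All of them minimize this price. By Lemma \ref{lem:ties}, any two of them differ in at most $k+1$ pairs of elements, and each pair can be taken inside one class. Hence their lengths differ by at most $(k+1)/d\le\eps/8$, and their $v$-values differ by at most $(k+1)\osc_Cv$. Let $U_1$ be the cheapest of these bases and $U_2$ the longest.
\end{proof}

We shall apply this lemma to the minor $(M/(T\setminus C))|C$ for a base $T$ that the algorithm does not know. The following lists do not depend on $T$. Given a price on $C$ and a set $S$ disjoint from $C$, let $\Gr(S)$ be the greedy minimum base of $(M/S)|C$, with ties broken by the numbering.

\begin{definition}{Candidate lists:}
Let $A\subset A'\subseteq E$ and $C=A'\setminus A$. The list $\mathcal L(A,A')$ contains $\emptyset$ and $C$. If $C$ meets at most $k$ classes, it also contains every $U\subseteq C$ such that $|U\,\triangle\,\Gr(A)|\le 2D+2k+2$ for some price on $C$.
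\end{definition}

The order that a price induces on $C$ is constant on each face of an arrangement of at most $m^2$ hyperplanes in $\mathbb R^{k+1}$. There are $m^{O(k)}$ faces, and they can be listed by inserting the hyperplanes one at a time and using linear programming. So $\mathcal L(A,A')$ has $m^{O(D)}$ members and is computed in $m^{O(D)}$ polynomial time steps.

\begin{lemma}\label{lem:list}
Let $C=A'\setminus A$ meet at most $k$ classes. Let $T$ be a base with $\df_T(A)\le D$ and $\df_T(A')\le D$, such that $T\cap C$ minimizes a price in $(M/(T\setminus C))|C$. Then $T\cap C\in\mathcal L(A,A')$.
\end{lemma}
\begin{proof}
An element lies in $\Gr(S)$ exactly when it is not spanned by $S$ together with the earlier elements of $C$. Hence $\Gr(A)$ and $\Gr(T\setminus C)$ are both subsets of $\Gr(T\cap A)$. The sizes satisfy
\[
|\Gr(A)|=\rk(A')-\rk(A),\quad |\Gr(T\setminus C)|=|T\cap C|,\quad |\Gr(T\cap A)|\le\rk(A')-|T\cap A| .
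\]
So the two subsets omit at most $\df_T(A)$ and $\df_T(A')$ elements, respectively, and their symmetric difference has size at most $2D$. By Lemma \ref{lem:ties}, the symmetric difference of $T\cap C$ and $\Gr(T\setminus C)$ has size at most $2k+2$.
\end{proof}

\subsection{Arbitrary lengths: A structure lemma}
\label{sec:arb}
We first prove the dichotomy. The optimum is always close to maximizing $v$. In case (b) below, it is also close to maximizing a second function $s$, and the two values $v(e)$ and $s(e)$ determine $l(e)$ up to a few possibilities.

\begin{lemma}\label{lem:dich}
At least one of the following holds.
\begin{enumerate}
\item[(a)] Some $x\in P(M)$ agrees with $F$ outside a union of at most $k$ classes, has an integer sum on each class, and satisfies $c(x)\le B$ and $l(x)\ge\OPT-\eps/2$.
\item[(b)] There is a function $\psi:[0,1]\to\mathbb R$ with $\osc\psi\le1$ and the following two properties. The interval $[0,1]$ splits into at most $h^2+1$ intervals, on each of which $\psi$ is affine with slope at least $1/2$ in absolute value. The function $s(e)=v(e)+t\,\psi(l(e))$ satisfies $s(U)-s(T^*)\le3d^2$ for every base $U$.
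\end{enumerate}
\end{lemma}
\begin{proof}
Assume that (a) fails. Then $a=\Lambda-l(F)$ exceeds $\eps/2$, since otherwise $x=F$ satisfies (a). So the interval $J=[a-\eps/2,\,a-\eps/4]$ lies in $[0,1]$.

\emph{Swaps and moves.} A \emph{swap} is a pair $\pi=(X,Y)$ of nonempty sets $X\subseteq F$ and $Y\subseteq E\setminus F$, each inside a single class, such that $(F\setminus X)\cup Y$ is a base. Define
\[
K_\pi=|X|,\quad g_\pi=l(Y)-l(X),\quad u_\pi=\frac{g_\pi}{K_\pi},\quad \rho_\pi=v(X)-v(Y),\quad b_\pi=q\Big(1+\frac{4\rho_\pi}\eps\Big).
\]
Note that $|u_\pi|\le1$ and $\rho_\pi\ge0$. A \emph{move} is a pair $(\pi,j)$, where $j$ is an integer with $0\le j\le K_\pi/b_\pi$. Its \emph{value} is $ju_\pi$.

Given at most $q$ moves $(\pi_i,j_i)$, with repetitions allowed, consider
\[
x=F+\sum_i\frac{j_i}{K_{\pi_i}}(Y_i-X_i).
\]
Each coefficient is at most $1/b_{\pi_i}\le1/q$. Hence $x\in P(M)$ and $\rho(x)\le\sum_i\rho_{\pi_i}/b_{\pi_i}\le\eps/4$. The point $x$ has integer class sums and differs from $F$ on at most $2q=k$ classes. If the values of the moves added up to a number in $J$, then $x$ would satisfy (a), by \eqref{eq:feas}. Therefore
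\begin{equation}\label{eq:miss}
\text{no sum of the values of at most $q$ moves lies in $J$.}
\end{equation}

For $\sigma\in\{1,-1\}$, let $Q_\sigma$ be the maximum of $0$ and all the numbers $\sigma g_\pi/b_\pi$. Fix $\sigma$ with $Q_\sigma\ge Q_{-\sigma}$, and put $Q=Q_{-\sigma}$. Every swap satisfies
\begin{equation}\label{eq:side}
-\sigma g_\pi\le Qb_\pi .
\end{equation}
We shall construct a piecewise affine function $\phi$ and a number $\gamma$ with $|\gamma|\le1$, and take $\psi(z)=\phi(z)-\gamma z$. Write $\phi(X)=\sum_{e\in X}\phi(l(e))$. Call a swap \emph{pure} if the lengths of $X$ lie in one piece of $\phi$, and the lengths of $Y$ also lie in one piece. Our aim is the inequality
\begin{equation}\label{eq:pure}
|\phi(Y)-\phi(X)|-\gamma g_\pi\le 9q\,b_\pi\qquad\text{for every pure swap }\pi=(X,Y).
\end{equation}

\emph{The one-sided case, $Q<8q$.} Take $\phi=0$ and $\gamma=\sigma$. Then \eqref{eq:pure} follows from \eqref{eq:side}, and $\psi$ has the required slope and oscillation.

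\emph{The periodic case, $Q\ge8q$.} Let $\pi_0$ and $\pi_1$ attain $Q_\sigma$ and $Q_{-\sigma}$. Put $u_0=\sigma u_{\pi_0}>0$ and $u_1=-\sigma u_{\pi_1}>0$. With $j_1=\lfloor Q/(2u_1)\rfloor$, the pair $(\pi_1,j_1)$ is a move, and $Q/2-1\le j_1u_1\le Q/2$.

Call a move \emph{short} if its value is at most $Q/(4q)$ in absolute value. Let $z$ be the total value of at most $q-2$ short moves, so that $|z|\le Q/4$. We claim that
\[
z-\sigma j_1u_1\notin J+u_0\mathbb Z .
\]
Otherwise $y=z-\sigma j_1u_1+\sigma j_0u_0$ lies in $J$ for some integer $j_0$, and
\[
j_0u_0=\sigma(y-z)+j_1u_1\in[Q/4-2,\ 3Q/4+1]\subseteq[0,Q_\sigma].
\]
Then $(\pi_0,j_0)$ is a move, which contradicts \eqref{eq:miss}. Taking $z=0$ in the claim shows that $u_0>\eps/4$. Since $u_0\le1$, the claim also shows that $z/u_0$, taken modulo $1$, avoids a fixed arc of length $\eps/4$.

Suppose that for each $\nu\in\{1,\dots,h\}$ some short move has a value $z_\nu$ with $\|\nu z_\nu/u_0\|\ge1/4$. Take $2h$ copies of each of these $h$ moves, which is $q-2$ moves in all. Let $z$ be the total value of a uniformly random subset of them. For each $\nu\le h$,
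\[
\big|\mathbb E\,e^{2\pi i\nu z/u_0}\big|\le|\cos(\pi\nu z_\nu/u_0)|^{2h}\le2^{-h}.
\]
Theorem \ref{thm:et} and $h\ge8$ now give $\eps/4\le\frac1{h+1}+3h2^{-h}<2/h\le\eps/4$, a contradiction.

Hence there is $\nu\le h$ such that $\theta=\nu/u_0$ satisfies $\|\theta z\|<1/4$ for the value $z$ of every short move. Note that $1\le\theta<4h/\eps\le h^2/2$.

Consider any swap $\pi$. Let $\beta=\|\theta u_\pi\|$, and let $N$ be the smaller of $K_\pi/b_\pi$ and $Q/(4q|u_\pi|)$, the latter being infinite if $u_\pi=0$. Every integer $j\in[0,N]$ gives a short move. If $\beta>0$, the least positive integer $j$ with $j\beta\ge1/4$ has $j\beta\le1/2$, and so $\|j\theta u_\pi\|\ge1/4$. This $j$ must exceed $N$. In all cases $N\beta\le1$, and therefore
\[
K_\pi\|\theta u_\pi\|\le \frac{K_\pi}N\le b_\pi+\frac{4q}{Q}|g_\pi|\le(1+8q)b_\pi+\frac{4q\sigma}Q\,g_\pi .
\]
The last step uses $|g_\pi|\le\sigma g_\pi+2Qb_\pi$, which follows from \eqref{eq:side}.

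Take $\phi(z)=\|\theta z\|$ and $\gamma=4q\sigma/Q$. For a pure swap, let $\bar x$ and $\bar y$ be the average lengths in $X$ and $Y$. Then
\[
|\phi(Y)-\phi(X)|=K_\pi|\phi(\bar y)-\phi(\bar x)|\le K_\pi\|\theta u_\pi\| ,
\]
which proves \eqref{eq:pure}. The function $\phi$ has fewer than $2\theta$ breakpoints in $(0,1)$, its slopes are $\pm\theta$, and $|\gamma|\le1/2$. So $\psi$ has the required pieces, slopes and oscillation.

\emph{From swaps to bases.} Partition $E$ by class and by piece of $\phi$. There are at most $d+h^2\le2d$ parts. Call $(X,Y)$ an exchange if $X\subseteq F$, $Y\subseteq E\setminus F$ and $(F\setminus X)\cup Y$ is a base. By Theorem \ref{thm:greene}, any split of $X$ into two sets can be matched with a split of $Y$ so that both halves are exchanges. The same holds with $X$ and $Y$ interchanged.

For a base $U$, split $(F\setminus U,\,U\setminus F)$ according to the parts, first on the left and then on the right. This writes $U-F$ as a sum of at most $4d^2$ pure swaps, whose values $\rho_\pi$ add up to $\rho(U)$. Summing \eqref{eq:pure} over them and multiplying by $t$ gives
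\begin{equation}\label{eq:all}
t\,|\phi(U)-\phi(F)|-t\gamma\,(l(U)-l(F))\le d^2+\rho(U).
\end{equation}
Since $v(U)-v(F)=-\rho(U)$, we obtain $s(U)-s(F)\le d^2$.

Finally, let $\delta=l(T^*)-l(F)\in[0,1]$. Applying \eqref{eq:all} to $T^*$ yields
\[
s(F)-s(T^*)=\rho(T^*)+t(\phi(F)-\phi(T^*))+t\gamma\delta\le d^2+2\rho(T^*)+2t\gamma\delta\le d^2+3 .
\]
Adding the two bounds proves (b).
\end{proof}

The algorithm knows neither which case holds nor the function $\psi$, so it uses a family $\mathcal A$ of sets that covers all possibilities. The family consists of:
\begin{itemize}
\item the sets $F\setminus C$ and $F\cup C$, where $C$ is a union of at most $k$ classes;
\item the sets $X\cup(X'\cap Y)$, where $X$ and $X'$ are level sets of $v$, and $Y=\{e: v(e)+f(l(e))>0\}$ for some piecewise affine $f$ with at most $h^2+1$ pieces.
\end{itemize}
Such a set $Y$ is specified by cutting the sorted list of lengths into at most $h^2+1$ runs, and choosing for each run a halfplane for the points $(l(e),v(e))$. Halfplanes cut out $O(m^2)$ subsets of $m$ points. Hence $\mathcal A$ has $m^{O(D)}$ members and can be listed. It contains $\emptyset$ and $E$.

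\begin{lemma}\label{lem:struct}
There are a base $T$ with $c(T)\le B$ and $l(T)\ge\OPT-\eps$, and a chain $\emptyset=A_0\subset A_1\subset\dots\subset A_p=E$ in $\mathcal A$, such that for all $i\ge1$
\[
\df_T(A_i)\le D\qquad\text{and}\qquad T\cap(A_i\setminus A_{i-1})\in\mathcal L(A_{i-1},A_i).
\]
\end{lemma}
\begin{proof}
Repeated sets are dropped from all the chains below.

Suppose that Lemma \ref{lem:dich}(a) holds, and let $C$ be the union of classes in it. The restriction of $x$ to $C$ lies in the base polytope of $(M/(F\setminus C))|C$. Take $U_1$ from Lemma \ref{lem:round}, and let $T=(F\setminus C)\cup U_1$. Then $c(T)\le B$ and $l(T)\ge\OPT-5\eps/8$. On the chain $\emptyset,\ F\setminus C,\ F\cup C,\ E$, all deficiencies of $T$ are zero. The base $T$ contains all of the first difference and none of the last. Lemma \ref{lem:list} covers the middle one.

Now suppose that Lemma \ref{lem:dich}(b) holds.

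\emph{The chain.} Let $\emptyset=X_0\subset X_1\subset\dots\subset X_r=E$ be \emph{all} the level sets of $v$ on which $T^*$ has deficiency at most $D_0$. Call $E_i=X_i\setminus X_{i-1}$ a \emph{layer}. For every $y\in[\min_{E_i}v,\max_{E_i}v)$, the set $\{v>y\}$ lies strictly between $X_{i-1}$ and $X_i$, so its deficiency exceeds $D_0$. These intervals are disjoint for different layers. By \eqref{eq:int} and $\rho(T^*)<1$,
\begin{equation}\label{eq:width}
\sum_i\osc_{E_i}v\le1/D_0 .
\end{equation}

Put $\tau=t/(6d)$, so that $1/D_0\le\tau$ and $3d^2/\tau\le D_0$. Apply \eqref{eq:int} to $s$. For each integer $j$, we obtain a threshold $y_j\in[j\tau,(j+1)\tau)$ with $\df_{T^*}(\{s>y_j\})\le D_0$. The sets
\[
X_{i-1}\cup\big(X_i\cap\{s>y_j\}\big),
\]
over all $i$ and $j$, form a chain in $\mathcal A$ from $\emptyset$ to $E$. By \eqref{eq:sub}, $T^*$ has deficiency at most $3D_0=D$ on each of them. Call the differences of consecutive sets \emph{cells}.

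On a layer we have $\osc s\le\tau+t=(6d+1)\tau$, so a layer consists of at most $6d+3$ cells. With \eqref{eq:width}, this gives
\begin{equation}\label{eq:total}
\sum_{\text{cells }C}(k+1)\osc_Cv\le\frac{(k+1)(6d+3)}{D_0}\le t\le\frac\eps4 .
\end{equation}
On a cell we have $\osc v\le\tau$ and $\osc s\le2\tau$, so $\psi(l(e))$ varies by at most $3\tau/t$. Within one piece of $\psi$, the lengths in the cell therefore vary by at most $6\tau/t=1/d$. Thus every cell meets at most $2(h^2+1)\le k$ classes.

\emph{The base.} Start with $T=T^*$ and process each cell $C$ once. Apply Lemma \ref{lem:round} to the base $x=T\cap C$ of $(M/(T\setminus C))|C$. If $l(T)\ge\OPT-\eps/2$, replace $T\cap C$ by $U_1$. Otherwise replace it by $U_2$.

These steps preserve the number of elements in each cell, and hence all deficiencies on the chain. By Lemma \ref{lem:list}, applied just after $C$ is processed, the new set $T\cap C$ is in the required list. Later steps do not change this set.

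There may be many cells, so we must check that the rounding errors do not accumulate. A step lowers the length only when it is at least $\OPT-\eps/2$, and then by at most $\eps/8$. So $l(T)\ge\OPT-5\eps/8$ throughout. By \eqref{eq:total}, also $v(T)\ge v(T^*)-\eps/4$ throughout. A step with $U_1$ does not increase the cost. After a step with $U_2$,
\[
c(T)=l(T)-v(T)\le\Big(\OPT-\frac\eps2+\frac\eps8\Big)-\Big(v(T^*)-\frac\eps4\Big)\le c(T^*).
\]
Hence $c(T)\le B$ at all times.
\end{proof}

\subsection{A dynamic program}
\label{sec:dp}
\subsubsection{The Algorithm}
We search all chains in $\mathcal A$ at once, and prune the partial solutions by the exterior algebra method of \cite{Lov,Marx,FLPS}. For each $A\in\mathcal A$, write the columns of $A$ in a fixed basis of their span. An independent set $I\subseteq A$ of size $j$ then becomes a $\rk(A)\times j$ matrix. Let $\omega_A(I)$ be the vector of its $j\times j$ minors. The algorithm is given in Figure \ref{fig:alg}.

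\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}\small
{\bf Algorithm} {\tt Additive-Two-Cost}$(M,l,c,B,\eps)$

\smallskip
Prepare the instance as in Section \ref{sec:lag}, and set $\mathcal R(\emptyset)=\{\emptyset\}$.

\smallskip
{\bf for} each nonempty $A'\in\mathcal A$, in order of increasing size, {\bf do}
\begin{enumerate}
\item Form all sets $I\cup U$, where $A\in\mathcal A$ is a proper subset of $A'$, $I\in\mathcal R(A)$ and $U\in\mathcal L(A,A')$. Discard those that are dependent or have fewer than $\rk(A')-D$ elements.
\item Group the remaining sets by size and by total length.
\item Scan each group in order of increasing cost. Put a set in $\mathcal R(A')$ if its vector $\omega_{A'}$ is outside the span of the vectors already kept from that group.
\end{enumerate}
{\bf return} a longest base in $\mathcal R(E)$ among those of cost at most $B$.
\end{minipage}}
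\end{center}
\caption{An additive approximation scheme for the Two Cost Base Problem}
\label{fig:alg}
\end{figure}

\subsubsection{Correctness and Running Time}
\begin{theorem}\label{thm:core}
Consider an instance of the Two Cost Base Problem with input size $L$, whose lengths lie in an interval of width $\Delta$. For a rational $\eps\in(0,1]$, the algorithm of Figure \ref{fig:alg} returns a base $T$ with $c(T)\le B$ and $l(T)\ge\OPT-2\eps\Delta$, in the original instance. It is deterministic and takes $m^{O(\eps^{-14})}L^{O(1)}$ time.
\end{theorem}
\begin{proof}
Take $T$ and the chain from Lemma \ref{lem:struct}. We show by induction that $\mathcal R(A_i)$ contains a set $I_i$ with three properties: it has the same size and length as $T\cap A_i$, it costs no more, and $I_i\cup(T\setminus A_i)$ is a base. For $i=0$ take $I_0=\emptyset$.

For $i\ge1$, the set $I=I_{i-1}\cup(T\cap(A_i\setminus A_{i-1}))$ is formed in step 1. It is not discarded, since it is part of a base and $\df_T(A_i)\le D$. By step 3, $\omega_{A_i}(I)$ is a linear combination of the vectors of kept sets that lie in the same group and cost at most $c(I)$.

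We may assume that the matrix of $M$ has full row rank. The determinant formed by the columns of $I$, followed by those of $T\setminus A_i$, is a linear function of $\omega_{A_i}(I)$, by the Laplace and Cauchy--Binet formulas. It is nonzero for $I$. Hence it is nonzero for one of these kept sets, which we take as $I_i$.

For $i=p$ we obtain a base in $\mathcal R(E)$ that is within the budget and within $\eps$ of the optimum of the prepared instance. Undoing the rounding and the scaling gives an error of at most $2\eps\Delta$.

For the running time, note that $\omega_A(I)$ has $\binom{\rk(A)}{|I|}\le m^D$ coordinates whenever $|I|\ge\rk(A)-D$. So at most $m^D$ sets are kept from each of at most $(m+1)(m\Omega+1)$ groups. The family $\mathcal A$ and all the lists have size $m^{O(D)}$. The linear algebra is Gaussian elimination on matrices of these sizes, whose entries have polynomial bit length. Finally, $D=O(\eps^{-14})$.
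\end{proof}

Running the algorithm with $\eps/2$ in place of $\eps$ gives error at most $\eps\Delta$.

\section{Additive approximation for $IMST$}
\label{sec:imst}
An instance of $IMST$ consists of a connected graph $G$ on $n$ vertices and an integer budget $B\ge0$. Each edge $e$ has a list of options, with rational lengths $l_{e,0}\le l_{e,1}\le\cdots$ and nonnegative integer costs $c_{e,i}$, where $c_{e,0}=0$. We choose a spanning tree and one option for each of its edges. The total cost must be at most $B$, and the total length is to be maximized. The minimization version, in which upgrades shorten edges, is obtained by negating all lengths.

Discard the options that cost more than $B$, and let $m$ be the number that remain. Let $\OPT_0$ be the length of a maximum spanning tree without upgrades. Let $\Gamma$ be the largest increase of this length that one option can bring. Then
\[
\Gamma\le\max_{e,i}\,(l_{e,i}-l_{e,0})\qquad\text{and}\qquad \Gamma\le\OPT-\OPT_0 .
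\]
The lengths may be spread over a range far larger than $\Gamma$. The next proof removes this spread.

\begin{theorem}\label{thm:imst}
Given an instance of $IMST$ with $m$ explicitly listed options and input size $L$, and a rational $\eps\in(0,1]$, one can find deterministically an upgraded spanning tree $T$ with
\[
c(T)\le B\qquad\text{and}\qquad l(T)\ge\OPT-\eps\Gamma
\]
in time $m^{O(\eps^{-14})}L^{O(1)}$. In the minimization version, where $\Gamma$ is the largest decrease that one affordable option can bring, the guarantee is $l(T)\le\OPT+\eps\Gamma$.
\end{theorem}
\begin{proof}
Let $M$ be the graphic matroid of the multigraph that has one parallel edge for each option. Its bases are the upgraded spanning trees. For an option $f$, let $\beta_f$ be the largest $y$ such that the ends of $f$ are joined by a path of unimproved edges, each of length at least $y$. Buying $f$ alone lengthens the maximum spanning tree by $\max\{0,l(f)-\beta_f\}$. Hence
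\begin{equation}\label{eq:beta}
l(f)\le\beta_f+\Gamma .
\end{equation}

Apply Lemma \ref{lem:lag}. Unless it returns an optimal tree, we obtain $v=l-\lambda c$ and bases $F$ and $F'=F-e+f$. Unimproved edges have $v=l$, so every option $g$ is spanned by elements whose $v$-value is at least $\beta_g$. Since $f$ lies in a base that maximizes $v$, it follows that $\beta_f\le v(f)=v(e)\le l(e)$. By \eqref{eq:gap} and \eqref{eq:beta}, we get $\rho(T^*)<\Gamma$. In particular $\Gamma>0$.

For $y\in[0,\Gamma)$ and each integer $j$, let $A_j=\{v>y+j\Gamma\}$. By \eqref{eq:int}, the average of $\sum_j\df_{T^*}(A_j)$ over $y$ is $\rho(T^*)/\Gamma<1$. So for some $y$ all these deficiencies vanish. The sets $A_j$ change only when $y$ reaches one of the residues $v(g)\bmod\Gamma$. It therefore suffices to try these residues and $y=0$.

For each such $y$, let $M'$ be the direct sum of the nonempty minors
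\[
(M/A_{j+1})\,|\,(A_j\setminus A_{j+1}),
\]
with their loops deleted. This is a graphic matroid, and every base of it is a base of $M$. For the right $y$, the tree $T^*$ is a base of $M'$.

Let $g\in A_j\setminus A_{j+1}$ be an element of $M'$. It is not spanned by $A_{j+1}$, so $\beta_g\le y+(j+1)\Gamma$. With \eqref{eq:beta} this gives
\[
y+j\Gamma<v(g)\le l(g)\le y+(j+2)\Gamma .
\]
Subtract $y+j\Gamma$ from the length of each such $g$. All bases of $M'$ change in length by the same amount, and the new lengths lie in $[0,2\Gamma]$.

For each $y$ such that $M'$ has a base within the budget, apply Theorem \ref{thm:core} with $\eps/4$ in place of $\eps$. Return the best of the trees found, measured by the original lengths. For the right $y$, the error is at most $\eps\Gamma$.
\end{proof}

Since $\Gamma\le\OPT-\OPT_0$, we obtain the following.

\begin{corollary}
For $IMST$, the tree of Theorem \ref{thm:imst} satisfies $l(T)-\OPT_0\ge(1-\eps)(\OPT-\OPT_0)$. If the lengths are nonnegative, then also $l(T)\ge(1-\eps)\OPT$.
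\end{corollary}

\subsection{Further extensions}
\label{sec:ext}
We turn to the other two upgrade models of \cite{DKMNR}. In the \emph{rational} model, an edge $e$ of length $l_e$ can be lengthened by any rational $z\in[0,z_e]$, at cost $c_e(z)$. In the \emph{integral} model, $l_e$ and $z$ are integers. We assume that $c_e$ is nondecreasing, that $c_e(0)=0$, and that its values are rational and computable in polynomial time. The quantities $\OPT$ and $\Gamma$ are now defined as suprema.

\begin{corollary}\label{cor:cont}
In either model, let a positive rational $\widehat\Gamma\ge\Gamma$ be given, for example $\max_ez_e$. For each fixed $\eps>0$, one can find in deterministic polynomial time an upgraded spanning tree of cost at most $B$ and length at least $\OPT-\eps\widehat\Gamma$.
\end{corollary}
\begin{proof}
Define $\beta_e$ as in the proof of Theorem \ref{thm:imst}, and let $\eta=\eps\widehat\Gamma/(2n)$. Besides its unimproved length, give each edge $e$ the options of length $\beta_e+j\eta$, for integers $1\le j\le2n/\eps$. In the integral model, round these lengths up. Keep only the options that are permitted and affordable, and scale the costs and the budget to integers.

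Consider any upgrade within the budget, with resulting lengths $l'_e$. By \eqref{eq:beta}, we have $l'_e\le\beta_e+\widehat\Gamma$. Let $l''_e$ be the largest listed length that is at most $l'_e$. The lengths $l''$ cost no more than $l'$, and $\max\{l''_e,\beta_e\}\ge l'_e-\eta$.

Raising every $l''_e$ to $\max\{l''_e,\beta_e\}$ does not change the length of a maximum spanning tree. Indeed, for every $y$, it leaves unchanged the components formed by the edges of length at least $y$. So the listed instance has optimum at least $\OPT-n\eta=\OPT-\eps\widehat\Gamma/2$. A single option in it gains at most $\widehat\Gamma$. Apply Theorem \ref{thm:imst} with $\eps/2$.
\end{proof}

{\bf Remark} By negating the lengths, the corollary also applies to the minimization version, which is the form studied in \cite{DKMNR}.

\section{Concluding Remarks}
The degree of our running time depends on $\eps$, and we have not tried to optimize it. We do not know whether error $\eps\Gamma$ can be achieved deterministically in time $f(\eps)L^{O(1)}$. The matrix representation is used only in the dynamic program, while Lemmas \ref{lem:dich} and \ref{lem:struct} hold for every matroid. This raises the question of an additive scheme for matroids given by an independence oracle.

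\end{document}
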